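# Sharp error bounds for the estimation of optical constants under linear shape constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martínez and Moretti tested a trust region method on a minimax problem in which the refractive index and the absorption of a film are fitted to one transmission spectrum, under monotonicity and convexity constraints. The problem has twice as many unknowns as data. We determine the size of its solution set.

The results concern smooth films with large thickness $d$ (many fringes), fixed optical depth, and index sufficiently above that of the substrate. They hold away from the ends of the spectrum, and they require an upper bound on the index, without which there are spurious exact solutions. If the sample spacing is at most $d^{-3/2}$, every exact fit recovers the index and the absorption coefficient within $O(d^{-3})$. If the thickness is only known within a factor of two, it is recovered within $O(d^{-1})$. Prescribing the signs of divided differences up to order $r$ keeps the constraints linear and improves these bounds to $O(d^{-r-1})$ and $O(d^{1-r})$. For films that satisfy the constraints strictly, these orders are attained, the dependence on small noise that we obtain is also sharp, and the problem has at least a constant times $d$ nonglobal local minimizers.

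**Key words.** Error bounds, minimax problems, shape constraints, thin films, identifiability.

## 1 Introduction

The refractive index $n$ and the absorption coefficient $\alpha$ of a film of thickness $d$ are often estimated from measurements $T_i$ of its transmission at wavelengths $\lambda_1<\dots<\lambda_N$. Each measurement gives one equation in two unknowns. In [8, Section 5], Martínez and Moretti apply their trust region algorithm to

$$
\begin{aligned}
&\text{Minimize } \max_i |T(\lambda_i,n_i,\alpha_i,d)-T_i|\\
&\text{subject to } n\ge1,\ \alpha\ge0,\ n \text{ and } \alpha \text{ nonincreasing and convex.}
\end{aligned}\tag{1}
$$

If the true film satisfies these inequalities strictly, they remove no degree of freedom near it. Nevertheless, reliable reconstructions have been reported for this pointwise constrained approach, with other objective functions, in [3] and [1]. We ask how much the constraints determine: how far from the true film can a feasible point with a small objective value be?

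The evidence in [1], [3] and [8] is numerical, and we know of no error bound for (1). The envelope method of Manifacier, Gasiot and Fillard [7] and Swanepoel [10] reads the optical constants from curves drawn through the extrema of the spectrum, and then refines $n$ using the integer order of interference. Both ideas enter our proof. That method constructs one approximate solution, whereas we must control all of them.

The closest theorem that we know is due to Chen, Cheng and Wu [4, Theorem 2.1] (see also [6]). They show that two representations $A\cos\phi$ of one signal, both with slowly varying amplitude and frequency, differ by at most the order of the slow variation parameter. That parameter corresponds to $1/d$ here. Their theorem uses exact continuous data, no unknown mean, and two-sided derivative bounds on both representations. In (1) the data are finite and noisy, the mean is unknown, and the constraints are one-sided. We obtain errors of higher order in $1/d$, with matching lower bounds.

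We treat constraints on divided differences up to any order $r\ge2$. Problem (1) is the case $r=2$. Let $\varepsilon$ bound the misfit, let $h$ be the sample spacing, and put $\eta=\varepsilon+d^2h^{r+1}$. Assume that the index is bounded above, that $\varepsilon$, $dh$ and $1/d$ are small, and that the true film satisfies Assumption A1 below. On interior wavelengths we prove the following.

- The optical depth $\alpha d$, the index and the relative thickness (known within a factor of two) have errors $O(\eta+d^{-r})$.
- If the thickness is known and $\varepsilon$ is below a small multiple of $1/d$, the error in the index is only $O\big(d^{-r-1}+\eta/d+(\eta/d^2)^{r/(r+1)}\big)$.

For films that satisfy the constraints strictly, these orders are attained, on suitable grids when the sampling term dominates. For such films the worst error in the index jumps from order $d^{-2}$ to order $d^{-1}$ as $\varepsilon$ crosses the scale $1/d$.

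In Section 2 we formulate the problem and explain why the index must be bounded. The error bounds are proved in Section 3. Section 4 deals with local minimizers, Section 5 shows that the bounds are sharp, and Section 6 contains final remarks.

## 2 The estimation problem

Let $s\ge1$ be the index of the substrate. We describe a film by a triple $(n,\tau,\hat d)$, where $\hat d$ is its thickness and $\tau=\alpha\hat d$ is its optical depth. Put $\varphi=4\pi\hat dn/\lambda$ and $k=\lambda\tau/(4\pi\hat d)$. The transmission is given (see [10]) by

$$
1/T=(\mathcal Be^{\tau}-\mathcal C+\mathcal De^{-\tau})/\mathcal A,\tag{2}
$$

where

$$
\begin{aligned}
\mathcal A&=16s(n^2+k^2),\\
\mathcal B&=[(n+1)^2+k^2][(n+1)(n+s^2)+k^2],\\
\mathcal C&=2[(n^2-1+k^2)(n^2-s^2+k^2)-2k^2(s^2+1)]\cos\varphi\\
&\qquad-2k[2(n^2-s^2+k^2)+(s^2+1)(n^2-1+k^2)]\sin\varphi,\\
\mathcal D&=[(n-1)^2+k^2][(n-1)(n-s^2)+k^2].
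\end{aligned}
$$

(The second factors of $\mathcal B$ and $\mathcal D$ read differently in our copy of [8]. We follow [10].)

We regard the right-hand side of (2) as a smooth function $Y(\lambda,\varphi,n,\tau,\sigma)$ of five independent variables, where $\sigma=1/\hat d$. At $\sigma=0$ it equals $a(n,\tau)-b(n)\cos\varphi$, with

$$
a=\frac{(n+1)^3(n+s^2)e^\tau+(n-1)^3(n-s^2)e^{-\tau}}{16sn^2},\qquad b=\frac{(n^2-1)(n^2-s^2)}{8sn^2}.
$$

For $n\ge1$ and $\tau\ge0$, direct calculation gives

$$
a_\tau>0,\qquad a(n,0)-b(n)=\frac{s^2+1}{2s},\qquad -\frac{(s-1)^2}{8s}\le b\le0\ \text{ on }[1,s],\tag{3}
$$

and $b,b'>0$ for $n>s$. It follows that $a-|b|\ge1$.

Fix an integer $r\ge2$, a number $n_{\max}$, a compact interval $I\subset(0,\infty)$, and a compact interval $J$ of positive length in the interior of $I$. The true film is $(n_*,\tau_*,d)$, and $\varphi_*$, $Y_*$, $T_*$ are the corresponding functions of $\lambda$. We keep $n_*$ and $\tau_*$ fixed and let $d$ grow, so that $d$ is proportional to the number of fringes. We assume:

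**A1.** $n_*,\tau_*\in C^r(I)$, $n_*$ is nonincreasing, $\tau_*\ge0$, $s<n_*<n_{\max}$ and $b(n_*)>(s-1)^2/(8s)$ on $I$.

For the glass of [8], $s=1.51$, the last inequality holds if $n_*\ge1.65$.

The samples form a finite set $\Lambda=\{\lambda_1<\dots<\lambda_N\}\subset I$ that meets every closed subinterval of $I$ of length $h$. We write $[t_0,\dots,t_j]g$ for divided differences. A film, with $n$ and $\tau$ defined on $\Lambda$, is *feasible* if

$$
1\le n\le n_{\max},\qquad \tau\ge0,\qquad d/2\le\hat d\le2d,\tag{4}
$$

$$
(-1)^j[\lambda_i,\dots,\lambda_{i+j}]n\ge0,\qquad(-1)^j[\lambda_i,\dots,\lambda_{i+j}]\tau\ge0\tag{5}
$$

for $1\le j\le r$ and all $i$. These constraints are linear. A divided difference on any $j+1$ samples is a convex combination of divided differences on $j+1$ consecutive samples (see [9], [2]). Hence (5) holds for arbitrary distinct samples.

The misfit of a film is

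$$
f(n,\tau,\hat d)=\max_{\lambda\in\Lambda}|T(\lambda)-T_*(\lambda)|.
$$

If the measurements have errors of size at most $q$, a film with objective value $v$ in (1) has $f\le v+q$. So it is enough to study the sets $\{f\le\varepsilon\}$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They, and the constants implied by $O$ and $\asymp$, depend only on $s,r,n_{\max},I,J,n_*,\tau_*$.

**Lemma 2.1.** *Under Assumption A1, if $d$ is large enough, every feasible film has $Y\ge1/2$ on $\Lambda$. If also $f\le\varepsilon$ with $\varepsilon$ small enough, then $\tau\le C$ and $|Y-Y_*|\le C\varepsilon$ on $\Lambda$.*

**Proof.** We have $\mathcal B\ge(1+k^2)^2$, $|\mathcal C|+|\mathcal D|\le C(1+k^2)^2$ and $0<\mathcal A\le C(1+k^2)$. So $Y\ge ce^\tau\ge1$ when $\tau$ exceeds a suitable constant. Below that constant, $Y=a-b\cos\varphi+O(1/d)\ge1/2$.

Similarly, $1/2\le Y_*\le C$. If $\varepsilon\le\min T_*/2$, then $Y\le C$, which bounds $\tau$. Finally, $|Y-Y_*|=YY_*|T-T_*|\le C\varepsilon$. **QED**

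The bound $n\le n_{\max}$ does not appear in (1). It cannot be omitted.

**Proposition 2.2.** *Let $\hat d>0$, and let $0<T_i\le2s/(s^2+1)$ for all $i$. There are films satisfying (5), with $\tau\equiv0$ and $\min_in_i$ arbitrarily large, that reproduce these data exactly.*

**Proof.** If $\tau=0$, then $Y=(s^2+1)/(2s)+b(n)(1-\cos\varphi)$ by (3). As $n$ runs through $[R/\lambda_i,\ R/\lambda_i+\lambda_i/(2\hat d)]$, $\cos\varphi$ takes both values $\pm1$. Since $b(n)\to\infty$ as $n\to\infty$, for large $R$ this interval contains a solution $n_i$ of $Y=1/T_i$. The function $1/\lambda$ satisfies (5) strictly and $n_i-R/\lambda_i$ is bounded, so $n$ satisfies (5) for large $R$. **QED**

The number $2s/(s^2+1)$ is the transmission of the bare substrate. Thus any spectrum that lies below this level is fitted exactly, in (1), by a film that absorbs nothing.

## 3 Global error bounds

In this section we assume A1 and consider an arbitrary feasible film with $f\le\varepsilon$. We write

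$$
\delta=\varepsilon+dh+\frac1d,\qquad\eta=\varepsilon+d^2h^{r+1},\qquad\bar\eta=\eta+d^{-r},\qquad\Psi(t)=\frac td+\Big(\frac t{d^2}\Big)^{\frac r{r+1}},
$$

and we suppose that $\delta$ is smaller than a suitable constant. Fix closed intervals $I\supset J_1\supset J_2\supset J_3\supset J_4\supset J$, each contained in the interior of the previous one. The norm $\|\cdot\|$ is the maximum over $\Lambda\cap J$.

We begin with a rough estimate, which comes from the envelopes.

**Lemma 3.1.** *Extend $n$ and $\tau$ by piecewise linear interpolation. There is an integer $m$ such that, with $z=\hat dn-dn_*-m\lambda/2$,*

$$
|n-n_*|+|\tau-\tau_*|\le C\delta\quad\text{and}\quad|z|\le C\sqrt\delta\qquad\text{on }J_1.\tag{6}
$$

**Proof.** The interpolants are convex, nonincreasing and bounded on a fixed neighborhood of $J_1$, so they are $C$-Lipschitz on $J_1$. Hence $-Cd\le\varphi'\le-cd$ almost everywhere on $J_1$. The same is true of $\varphi_*$.

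The functions $y=a(n,\tau)-b(n)\cos\varphi$ and $y_*=a(n_*,\tau_*)-b(n_*)\cos\varphi_*$ are $Cd$-Lipschitz on $J_1$. By Lemma 2.1 they differ by $O(\varepsilon+1/d)$ at the samples. Therefore $|y-y_*|\le C\delta$ on $J_1$.

Each $\lambda\in J_1$ belongs to a subinterval of $J_1$ of length $C/d$ on which both phases decrease by at least $2\pi$. The maximum and minimum of $y$ on this subinterval are $a\pm|b|+O(1/d)$, with $a$ and $b$ taken at $\lambda$. The same holds for $y_*$. So

$$
|a(n,\tau)-a(n_*,\tau_*)|+\big||b(n)|-b(n_*)\big|\le C\delta .
$$

By A1 and (3), this forces $n>s$. Then $b'>0$ gives $|n-n_*|\le C\delta$, and $a_\tau>0$ gives $|\tau-\tau_*|\le C\delta$. Consequently,

$$
2\Big|\sin\frac{\varphi-\varphi_*}2\,\sin\frac{\varphi+\varphi_*}2\Big|=|\cos\varphi-\cos\varphi_*|\le C\delta .
$$

Every point of $J_1$ is within $C\sqrt\delta/d$ of a point of $J_1$ where the second sine has modulus at least $\sqrt\delta$. The first sine is $Cd$-Lipschitz, so it is $O(\sqrt\delta)$ throughout $J_1$. By continuity, a single integer $m$ satisfies $|\varphi-\varphi_*-2\pi m|\le C\sqrt\delta$ on $J_1$. Since $\varphi-\varphi_*-2\pi m=4\pi z/\lambda$, (6) follows. **QED**

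We call $m$ the *order shift* of the film. By the definition of $z$,

$$
n-n_*=\mu+z/\hat d,\qquad\text{where}\quad\mu=(d/\hat d-1)\,n_*+m\lambda/(2\hat d).\tag{7}
$$

Let $M=|d/\hat d-1|+|m|/d$. Since $n_*/\lambda$ is strictly decreasing, $n_*$ and $\lambda$ are linearly independent on $J$. Thus $\max_J|\mu|\ge cM$ and $\|\mu\|_{C^r(I)}\le CM$. By (6) and (7), $M\le C\delta$.

We now linearize. With $a_n,a_\tau,b,b'$ evaluated at the true film, define

$$
U=\tau-\tau_*+\frac{a_n}{a_\tau}\mu,\qquad V=\frac{b'}{a_\tau}\mu,\qquad G=U-V\cos\varphi_*,\qquad w=\frac{4\pi b}{\lambda a_\tau}\sin\varphi_* .
$$

Then $\max_J|V|\ge cM$ and $\|V\|_{C^1(I)}\le CM$. For a closed interval $K$ with $J\subset K\subset J_1$, put

$$
E(K)=M+\max_{\Lambda\cap K}|U|,\quad P(K)=\max_{\Lambda\cap K}|z|,\quad X(K)=E(K)+P(K),\quad\nu(K)=\max_{\Lambda\cap K}|G+wz|.
$$

Apply Taylor's formula to $Y$ at $(\lambda,\varphi_*,n_*,\tau_*,1/d)$. The increments in the last four variables are $4\pi z/\lambda$, $\mu+z/\hat d$, $\tau-\tau_*$ and $O(M/d)$. The first derivatives with respect to $\varphi,n,\tau$ differ from those of $a-b\cos\varphi$ by $O(1/d)$. Hence $Y-Y_*=a_\tau(G+wz)+O(X^2+X/d)$ on $\Lambda\cap K$. By Lemmas 2.1 and 3.1,

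$$
\nu(K)\le C\big(\varepsilon+X(K)^2+X(K)/d\big),\qquad X(K)\le C\sqrt\delta.\tag{8}
$$

The functions $U-\tau$ and $(z-\hat dn)/d$ are bounded in $C^r(I)$. So (5) implies, for all distinct samples $t_0,\dots,t_r$,

$$
(-1)^r[t_0,\dots,t_r]U\ge-C,\qquad(-1)^r[t_0,\dots,t_r]z\ge-Cd.\tag{9}
$$

Let $\Xi=\{\xi_j\}$ be the set of zeros of $\sin\varphi_*$ in $I$, numbered consecutively so that $\cos\varphi_*(\xi_j)=(-1)^j$. Consecutive zeros are at distance $\asymp1/d$. On $J_1$,

$$
|w(t)|\asymp d\operatorname{dist}(t,\Xi),\qquad|w'(\xi_j)|\asymp d,\qquad|w''|\le Cd^2.\tag{10}
$$

For each $j$ we choose a sample $\xi_j'$ within $h$ of $\xi_j$.

The next lemma is a standard property of convex functions of higher order. It turns one-sided information into two-sided bounds.

**Lemma 3.2.** *Let $1\le j\le r$, $\rho>0$ and $H\ge0$. Let $g$ be a function on $D\subset\mathbb R$ whose divided differences of order $j$ are all $\ge-H$, or all $\le H$. Let $t\in D$. Suppose that every closed subinterval of length $\rho$ of $[t-2r\rho,t+2r\rho]$ contains a point of $D$ where $|g|\le B$. Then $|g(t)|\le C(B+H\rho^j)$.*

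**Proof.** Choose such points $t_i\in[t+(2i-1)\rho,\ t+2i\rho]$, $i=1,\dots,j$. As a second choice, replace $t_1$ by such a point in $[t-2\rho,t-\rho]$. In both cases,

$$
g(t)=p(t)+[t_1,\dots,t_j,t]g\cdot\prod_i(t-t_i),
$$

where the interpolating polynomial satisfies $|p(t)|\le CB$. The product is $O(\rho^j)$ and has opposite signs for the two choices. So one choice bounds $g(t)$ from above and the other from below. **QED**

From now on, $K^+$ denotes the neighborhood of $K$ of radius $L/d$. Here $L$ is a constant large enough for $K^+$ to contain all the points used in the estimate at hand, and we assume $K^+\subset J_1$. Let $\Lambda_\rho$ be the set of samples at distance at least $\rho$ from $\Xi$. Define

$$
\gamma(K)=\nu(K)+dh\,\big(E(K)+d^{-r}\big)+d^2h^{r+1}.
$$

**Lemma 3.3.** *There is a constant $c_1>0$ such that the following estimates hold.*

*(a) For $t,t'\in\Lambda\cap K$,* $\ |G(t)-G(t')|\le Cd\,\big(E(K^+)+d^{-r}\big)\,|t-t'|$.

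*(b) For $h\le\rho\le c_1/d$,*

$$
P(K)\le C\max_{t\in\Lambda_\rho\cap K^+}\frac{|G(t)|+\nu(K^+)}{d\operatorname{dist}(t,\Xi)}+Cd\rho^r .
$$

*(c) For $\xi_j\in K$,* $\ |G(\xi_j')|\le C\gamma(K^+)$.

*(d)* $E(K)\le C\big(\gamma(K^+)+d^{-r}\big)$.

**Proof.** (a) It suffices to consider consecutive samples $t,t'$. By (9), the function $g=[t,\cdot\,]U$ on $\Lambda\setminus\{t\}$ has divided differences of order $r-1$ bounded on one side by a constant. At the samples of $K^+$ at distance at least $1/d$ from $t$, we have $|g|\le2dE(K^+)$. Lemma 3.2 with $\rho=4/d$ gives

$$
|[t,t']U|\le C\big(dE(K^+)+d^{1-r}\big).
$$

Since $V\cos\varphi_*$ is $CdM$-Lipschitz, (a) follows.

(b) Choose $c_1$ so that consecutive zeros are more than $6c_1/d$ apart. Then $\Lambda_\rho$ meets every closed subinterval of $J_1$ of length $4\rho$. At its points, $|z|\le(|G|+\nu)/|w|$. Use (10), and apply Lemma 3.2 to $z$ with (9).

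(c) Write $\xi=\xi_j$, $G_0=G(\xi_j')$, $\omega=w'(\xi)$ and $\gamma=\gamma(K^+)$. The idea is that, if $G_0$ were large, $z\approx-G_0/w$ would have a pole at $\xi$, and a pole violates (9).

Choose samples $t_0,\dots,t_r$ with $(2i+1)h\le|t_i-\xi|\le(2i+2)h$ and $t_1,\dots,t_r>\xi$. The point $t_0$ may be taken on either side of $\xi$. By (a), $w(t_i)z(t_i)=-G_0+O(\gamma)$. By (10), $w(t_i)=\omega(t_i-\xi)(1+O(dh))$. Therefore

$$
z(t_i)=-\frac{G_0}{\omega(t_i-\xi)}+O\Big(\frac{\gamma}{dh}+|G_0|\Big).
$$

The nodes are at least $h$ apart, and $(-1)^r[t_0,\dots,t_r](\cdot-\xi)^{-1}=1/\prod_i(t_i-\xi)$. So

$$
(-1)^r[t_0,\dots,t_r]z=-\frac{G_0}{\omega\prod_i(t_i-\xi)}+O\Big(\frac{\gamma+dh|G_0|}{dh^{r+1}}\Big).
$$

Choose the side of $t_0$ so that the first term on the right is nonpositive. It is then at most $-c|G_0|/(dh^{r+1})$. By (9),

$$
|G_0|\le C\big(d^2h^{r+1}+\gamma+dh|G_0|\big).
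$$

Since $dh$ is small, this proves (c).

(d) Let $\lambda\in J$ and $\gamma=\gamma(K^+)$. For the zeros within $C/d$ of $\lambda$, part (c) gives

$$
U(\xi_j')=(-1)^jV(\lambda)+O(\gamma+\delta M).
$$

In $(-1)^r[\xi'_j,\dots,\xi'_{j+r}]U$, the weights of the values of $U$ alternate in sign and have moduli $\asymp d^r$. Choosing the parity of $j$ suitably and using (9), we get

$$
-C\le-cd^r|V(\lambda)|+Cd^r(\gamma+\delta M).
$$

Thus $cM\le\max_J|V|\le C(\gamma+\delta M+d^{-r})$, and so $M\le C(\gamma+d^{-r})$.

By (c) again, $|U(\xi'_j)|\le C(\gamma+d^{-r})$ for all zeros within $C/d$ of $K$. Lemma 3.2, applied to $U$ with $\rho\asymp1/d$, extends this bound to $\Lambda\cap K$. **QED**

**Theorem 3.4.** *Under Assumption A1, there are constants $c_0$ and $C$ with the following property. If $\varepsilon+dh+1/d\le c_0$, every feasible film with $f\le\varepsilon$ satisfies*

$$
\|n-n_*\|+\|\tau-\tau_*\|+|\hat d/d-1|+|m|/d\le C(\eta+d^{-r}).\tag{11}
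$$

*If, in addition, $\varepsilon\le c_0/d$, then $m=0$ and*

$$
\|(\hat d/d)\,n-n_*\|\le C\big(d^{-r-1}+\Psi(\eta)\big).\tag{12}
$$

**Proof.** By (8), $\gamma(K)\le C\bar\eta+C\sqrt\delta\,X(K)$. We combine Lemma 3.3(b), for $\rho=c_1/d$, with Lemma 3.3(d). For small $\delta$ this gives

$$
X(K)\le C(\eta+d^{1-r})+\tfrac12X(K^+).
$$

Iterate this inequality $\lceil r\log_2d\rceil$ times, starting from $J_2$. The total enlargement is $O((\log d)/d)$, so all the intervals stay in $J_1$, where $X\le1$. We obtain

$$
X(J_2)\le C(\eta+d^{1-r}).\tag{13}
$$

Since $2r-2\ge r$, (8) now gives $\nu(J_2)\le C\bar\eta$. So Lemma 3.3(d) yields $E(K)\le C\bar\eta+\frac12E(K^+)$ whenever $K^+\subset J_2$. The same iteration gives

$$
E(J_3)\le C\bar\eta.\tag{14}
$$

Inequality (11) follows from (7), (13) and (14).

Assume now that $\varepsilon\le c_0/d$. Since $d^2h^{r+1}=(dh)^{r+1}d^{1-r}$, we have $\bar\eta\le3c_0/d$. By (11), $|m|\le Cc_0$, so $m=0$ if $c_0$ is small.

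For $t\ge\eta$, let $\rho(t)=\min\{c_1/d,\ (t/d^2)^{1/(r+1)}\}$. Then $\rho(t)\ge h$ and

$$
\frac t{d\rho(t)}+d\rho(t)^r\le Cd\,\Psi(t).\tag{15}
$$

Lemma 3.3(b) with $\rho=\rho(\bar\eta)$, together with (14) and (15), gives $X(J_4)\le Cd\Psi(\bar\eta)$. Also, $X(J_4)\le C/d$ by (13). So (8) gives $\nu(J_4)\le C(\varepsilon+\Psi(\bar\eta))$.

Put $\tilde\eta=\eta+d^{-r-1/r}$. The function $\Psi$ is subadditive. By Young's inequality, and because $r\ge2$,

$$
\Psi(\eta)\le2\eta+d^{-2r},\qquad\Psi(d^{-r})\le2d^{-r-1/r},\qquad hd^{1-r}=(d^2h^{r+1})^{\frac1{r+1}}(d^{-r-1/r})^{\frac r{r+1}}\le\tilde\eta .
$$

Hence $\nu(J_4)\le\gamma(J_4)\le C\tilde\eta$.

Take $\rho=\rho(\tilde\eta)$. By (14) and Lemma 3.3(a) and (c),

$$
|G(t)|\le C\big(\tilde\eta+d\bar\eta\operatorname{dist}(t,\Xi)\big)\qquad\text{for }t\in\Lambda_\rho\cap J^+ .
$$

Lemma 3.3(b) and (15) then give $P(J)\le C(d\Psi(\tilde\eta)+\bar\eta)$. Finally,

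$$
\Psi(\tilde\eta)\le\Psi(\eta)+2d^{-r-1},\qquad\bar\eta/d\le\Psi(\eta)+d^{-r-1},\qquad z/d=(\hat d/d)n-n_* .
$$

This proves (12). **QED**

**Remarks.** If $h\le d^{-3/2}$, then $d^2h^{r+1}\le d^{-r-1/r}$. In that case every exact fit with $\hat d=d$ recovers both $n$ and $\alpha=\tau/d$ within $O(d^{-r-1})$. Every exact fit with unknown thickness has $|\hat d-d|=O(d^{1-r})$.

The restriction to interior wavelengths is necessary. Raising the single value $n(\lambda_1)$ preserves (5). If the true film is feasible and $|\sin\varphi_*(\lambda_1)|\ge1/2$, this value can be raised by an amount independent of $d$ and then adjusted, within one period of the phase, to restore the measurement.

## 4 Relations with local minimizers

For the remaining results we suppose that the true film satisfies the constraints strictly.

**A2.** On $I$, we have $\tau_*>0$, $(-1)^jn_*^{(j)}>0$ and $(-1)^j\tau_*^{(j)}>0$ for $j=1,\dots,r$.

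Under A1 and A2, every sufficiently small $C^r$ perturbation of $(n_*,\tau_*)$ is feasible. The exponential test profiles of [8] satisfy both assumptions for every $r$, provided $n_{\max}>5$.

The presence of many nonglobal solutions in problems of this kind was pointed out in [1]. The next theorem finds one for each small nonzero relative shift of the order of interference.

**Theorem 4.1.** *Under Assumptions A1 and A2, there are constants $c$ and $C$ with the following property. Suppose that $dh+1/d\le c$, and consider the minimization of $f$ over the feasible films with $\hat d=d$. For each integer $m$ with $1\le|m|\le cd$, there is a local minimizer with order shift $m$, and its objective value satisfies $c|m|/d\le f\le C|m|/d$.*

**Proof.** Take $c_0$ small enough, and let $S$ be the set of feasible films with $\hat d=d$ and $f\le c_0/2$. By Lemma 2.1, $f$ is continuous and $S$ is compact.

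Fix a sample $\lambda\in J$. By (6), each film in $S$ satisfies

$$
\big|2d\,(n(\lambda)-n_*(\lambda))/\lambda-m\big|\le1/8,\tag{16}
$$

where $m$ is its order shift. So the films with a given shift $m$ form a compact and relatively open subset $S_m$ of $S$.

For $|m|\le cd$, the film $(n_*+m\lambda/(2d),\tau_*,d)$ is feasible and has phase $\varphi_*+2\pi m$. Its misfit is therefore at most $C|m|/d<c_0/2$, and it belongs to $S_m$. A minimizer of $f$ on $S_m$ is a local minimizer of the whole problem, because every nearby feasible film either lies in $S_m$ or has $f>c_0/2$.

Applying (11) with $\varepsilon=f$ gives $|m|\le Cdf+Cc_0$. For $m\ne0$ and small $c_0$, this implies $f\ge c|m|/d$. **QED**

**Remark.** The global minimum is $0$, so these minimizers are nonglobal. By [8, Theorem 4.1], they are critical points for the trust region algorithm of that paper. By (16), a descent method started in $S$ cannot change $m$ while its steps in $n$ have infinity norm less than $(\min I)/(4d)$. This gives concrete support to the policy, adopted in [8], of starting each iteration with a radius bounded away from zero.

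## 5 Sharpness of the bounds

Let $\mathcal E_n$ and $\mathcal E_\tau$ be the suprema of $\|n-n_*\|$ and $\|\tau-\tau_*\|$ over the feasible films with $\hat d=d$ and $f\le\varepsilon$. Let $\mathcal E_d$ be the supremum of $|\hat d/d-1|$ over all feasible films with $f\le\varepsilon$. Fix $\theta>0$; the constants may now depend on it.

**Theorem 5.1.** *Assume A1 and A2. Suppose that $\varepsilon+dh+1/d$ is small enough and that at least one of the following conditions holds:*

*(i) $\varepsilon\ge d^2h^{r+1}$;*

*(ii) $h\le d^{-3/2}$;*

*(iii) $\lambda_{i+1}-\lambda_i\ge\theta h$ and $|\sin\varphi_*(\lambda_i)|\ge\theta dh$ for all $i$.*

*Then $\mathcal E_\tau\asymp\mathcal E_d\asymp\eta+d^{-r}$. Moreover,*

$$
\mathcal E_n\asymp d^{-r-1}+\frac\eta d+\Big(\frac\eta{d^2}\Big)^{\frac r{r+1}}\quad\text{if }\varepsilon\le c/d,\qquad\qquad\mathcal E_n\asymp\varepsilon\quad\text{if }\varepsilon\ge C/d .
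$$

For small $\theta$, condition (iii) can be arranged by slightly displacing the points of a uniform grid of step $h/2$.

**Proof.** The upper bounds follow from Theorem 3.4. For the lower bounds we use three families of examples, in which $\kappa>0$ is a small constant. Near the true film, with $\lambda$, $\tau$ and $\hat d$ fixed, the total derivative of $Y$ with respect to $n$ is

$$
\frac{dY}{dn}=\frac{4\pi\hat d}{\lambda}\big(b(n)\sin\varphi+O(1/d)\big).\tag{17}
$$

Also, $|T-T_*|\le4|Y-Y_*|$ by Lemma 2.1.

*(a) Exact data.* Since $Y_\tau\ge c$, the implicit function theorem gives a smooth function $u(\zeta;p)$, periodic in $\varphi$, such that $u(\zeta;0)=0$ and

$$
Y(\lambda,\varphi+p_1,n+p_2,\tau+u,\sigma+p_3)=Y(\zeta).
$$

Here $\zeta=(\lambda,\varphi,n,\tau,\sigma)$ ranges near the values taken by the true film, and $p=(p_1,p_2,p_3)$ is small. All derivatives of $u$ with respect to $\zeta$, up to order $r$, are $O(|p|)$.

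Substitute $\zeta(\lambda)=(\lambda,\varphi_*,n_*,\tau_*,1/d)$, whose derivatives of orders $1,\dots,r$ are $O(d)$. Substitute also any $p(\lambda)$ with $\|p\|_{C^r(I)}\le C\kappa d^{-r}$. By the chain rule, the $j$-th derivative of the resulting function $u(\lambda)$ is $O(\kappa d^{j-r})$ for $j\le r$. So $\tau=\tau_*+u$ satisfies the constraints. We use this for two films.

- Let $n=n_*+\kappa d^{-r-1}$ and $\hat d=d$. Then $p=(4\pi\kappa d^{-r}/\lambda,\ \kappa d^{-r-1},\ 0)$. At the samples where $|\sin\varphi_*|\ge1/2$, we have $|u|\ge c\kappa d^{-r}$.
- Let $\hat d=(1+\kappa d^{-r})d$ and $n=dn_*/\hat d$. Then $p=(0,\ n-n_*,\ 1/\hat d-1/d)$.

Both films are feasible and have $T=T_*$ on all of $I$. Thus, in every case,

$$
\mathcal E_n\ge cd^{-r-1},\qquad\mathcal E_\tau\ge cd^{-r},\qquad\mathcal E_d\ge cd^{-r}.\tag{18}
$$

*(b) Noise.* Let $m=\lfloor\kappa\varepsilon d\rfloor$. The four films

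$$
(n_*,\tau_*+\kappa\varepsilon,d),\quad\Big(\frac{n_*}{1+\kappa\varepsilon},\tau_*,(1+\kappa\varepsilon)d\Big),\quad\Big(n_*+\frac{\kappa\varepsilon}d,\tau_*,d\Big),\quad\Big(n_*+\frac{m\lambda}{2d},\tau_*,d\Big)
$$

are feasible and have $f\le C\kappa\varepsilon\le\varepsilon$. So $\mathcal E_\tau\ge c\varepsilon$, $\mathcal E_d\ge c\varepsilon$ and $\mathcal E_n\ge c\varepsilon/d$. If $\varepsilon\ge1/(\kappa d)$, the fourth film gives $\mathcal E_n\ge c\varepsilon$.

Suppose now that (i) holds and $\varepsilon\ge d^{-r-1/r}$. Put $\rho=(\varepsilon/d^2)^{1/(r+1)}$, so that $\rho\ge\max\{h,d^{-3/2}\}$. Let $\chi$ be a smooth function supported in $[-1,1]$ with $\chi(0)=1$, and choose $\xi'_j\in J$. The film with $\tau=\tau_*$, $\hat d=d$ and

$$
n=n_*+\kappa\rho^r\chi\big((\lambda-\xi_j')/\rho\big)
$$

is feasible. On the support of the perturbation, and along the segment from $n_*$ to $n$, we have $|\sin\varphi|+1/d\le Cd\rho$. By (17), $f\le C\kappa d^2\rho^{r+1}\le\varepsilon$. Hence $\mathcal E_n\ge\kappa(\varepsilon/d^2)^{r/(r+1)}$.

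If instead $\varepsilon<d^{-r-1/r}$, this last order is already covered by (18). Since $\eta\le2\varepsilon$ under (i), the theorem is proved in that case.

*(c) Sampling.* Suppose that (i) fails, so that $\eta\le2d^2h^{r+1}$. Then $\varepsilon<C/d$. If $h\le d^{-3/2}$, we have $\eta\le2d^{-r-1/r}$ and (18) suffices. So assume (iii) and $h>d^{-3/2}$.

Put $\beta=\kappa'd^2h^{r+1}$, with $\kappa'$ much smaller than $\kappa$. Start from either of the films

$$
(n_*,\tau_*+\beta,d),\qquad\big(n_*/(1+\beta),\ \tau_*,\ (1+\beta)d\big).
$$

Both have phase $\varphi_*$ and satisfy $|Y-Y_*|\le C\beta$.

Move the values $n(\lambda_i)$ independently, each by at most $\kappa h^r$. Since the samples are $\theta h$ apart, the divided differences of orders at most $r$ change by $O(\kappa)$, so feasibility is preserved. During this motion $|\sin\varphi|\ge\theta dh/2$, which is much larger than $1/d$. By (17), $|dY/dn|\ge cd^2h$. So, at each sample, $Y$ sweeps an interval of radius at least $c\kappa d^2h^{r+1}$ around its initial value. For small $\kappa'$, this interval contains $Y_*$.

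We obtain two exact fits, which give $\mathcal E_\tau\ge\beta$ and $\mathcal E_d\ge\beta$. For the first film, $|Y-Y_*|\ge c\beta$ before the motion. At a sample $\xi_j'\in J$ we have $|dY/dn|\le Cd^2h$, so $n(\xi_j')$ must move by at least $c\kappa'h^r$. Since $\Psi(\eta)\le Ch^r$, the proof is complete. **QED**

**Remark.** The films in (a) are $C^r$-close to the true film and have the same spectrum at every wavelength of $I$. So no estimation procedure, however finely it samples, can guarantee orders better than (18) on a $C^r$ neighborhood of the true film.

## 6 Final remarks

The constraints of (1) never give uniqueness in the strict case considered here, but they do confine the solutions. Once the index is bounded above and the sampling is fine enough, the distance from exact fits to the true film, on interior wavelengths, is at most of order $d^{-3}$, and this order is attained. Theorem 3.4 does not depend on how a film was computed. It applies to any feasible iterate of any algorithm, and it uses only the objective value and the noise level.

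The bounds also suggest a change in the model. The test profiles of [8], and dispersion laws of Cauchy and Urbach type with positive coefficients, have derivatives of alternating signs in $\lambda$. For such films the constraints (5) with $r>2$ are valid. They keep the feasible set polyhedral, so the algorithm of [8] applies unchanged. With exact data, each additional order gains one power of $d$. The noise level $1/d$ at which the order of interference becomes ambiguous is the same for all $r$.

Our results are asymptotic, and we have not computed the constants. In particular, they do not certify the experiment of [8], which has 30 samples and fewer than six fringes. They also do not cover films without fringes, for which the approach of [3] is reported to work as well. Two further questions remain open: how much can be gained when the noise is random instead of worst-case, and how large the solution set is when $r$ grows with $d$.
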